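\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Exponential lower bounds for residual descent from the central path, and an optimal relaxation method for linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponential lower bounds for residual descent}
\institute{}
\maketitle

\begin{abstract}
Semismooth Newton, smoothing Newton and interior-point relaxation methods do not keep their iterates positive. They rely instead on a merit function that controls the KKT residual. We determine the worst-case cost of this control for linear programs. For every integer $\beta\ge1$, we construct programs with $n$ variables and polynomial bit size, and a feasible point exactly on the central path, from which every polygonal path to a solution has $2^{\Omega(n/\beta)}$ segments unless the residual grows by more than the factor $\beta$. The exponent is sharp up to a factor $O(\ln 2\beta)$. It follows that a large class of Newton-type methods takes exponentially many iterations from a point at which interior-point methods are polynomial. This includes the relaxation method of Liu, Dai and Huang. From a general starting point with residual $r$ and distance $R$ to a solution, keeping the residual below $\bar r$ costs $\Omega(\sqrt{Rr}/\bar r)$ steps in the worst case. We present a relaxation method, with a barrier parameter that may rise, which attains this bound for all $\bar r\ge12r$, up to an additive term $O(\sqrt n\ln(2nR/\epsilon))$ for accuracy $\epsilon$.
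\end{abstract}

\section{Introduction}

This paper concerns linear programs in the standard form
\begin{align}
\hbox{minimize}&\quad c^Tx \label{lp1}\\
\hbox{subject to}&\quad Ax=b,\quad x\ge0, \label{lp2}
\end{align}
where $x\in\Re^n$ and $A$ has full row rank. A triple $w=(x,\lambda,s)$ is a Karush-Kuhn-Tucker (KKT) point if and only if its residual
\[
E(w)=\max\{\|Ax-b\|_\infty,\ \|A^T\lambda+s-c\|_\infty,\ \|\min\{x,s\}\|_\infty\}
\]
is zero. Lower bounds for this problem also apply to methods designed for nonlinear programs and complementarity problems.

Primal-dual interior-point methods keep $x$ and $s$ positive. From a point on the central path with barrier parameter $\hat\mu$, they reach a duality gap $\epsilon$ in $O(\sqrt n\ln(n\hat\mu/\epsilon))$ Newton steps (see \cite{Wri}). Positivity has drawbacks, however. It makes warm starts difficult \cite{BS,CGJ}, and it can jam a line search on a well-posed nonlinear program \cite{WB}.

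Many methods have been designed to do without positivity. They replace the complementarity conditions by equations defined on the whole space and apply Newton's method. Examples are the non-interior continuation methods \cite{BX98,CH,Kan}, the semismooth Newton methods based on the function in \cite{Fis}, and the smoothing Newton methods of \cite{QSZ}. Liu, Dai and Huang \cite{LDH} derived such equations from a mini-max form of the logarithmic-barrier subproblem. Their relaxation method ties the barrier parameter to the squared residual, with the aim of avoiding both jamming and a poor initial choice of that parameter. In all these methods, global convergence is enforced through the norm of the residual.

Whether such methods can be polynomial is an old question (see \cite{BX98,Kan} and the account in \cite{DDLZ}). The bound of \cite{HIY} is of order $\epsilon^{-6}$ up to a logarithm, and the bounds of \cite{BX02} are quadratic in a condition number. The polynomial method of \cite{XB} keeps its iterates interior. Recently, \cite{DDLZ} obtained a polynomial smoothing Newton method by measuring proximity to the central path in a local norm. That result does not cover the methods which are steered by the residual itself. For those, the closest lower bound that we know is due to Dussault, Frappier and Gilbert \cite{DFG}, who showed that a line-search Newton-min scheme can take $n$ iterations. Exponential examples are classical for methods that follow a pivoting path exactly \cite{KM,Mur}, but a Newton step may change many indices at once and may leave such a path.

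In this paper, we show that control of the residual is itself an obstruction to polynomiality. We count the segments of a polygonal path inside a level set of $E$, so the bounds do not depend on how the directions and step-sizes are chosen. Our main result concerns a feasible starting point $w^0$ on the central path. If $E$ must stay below $\beta E(w^0)$, with $\beta\ge2$, the worst-case number of segments needed to reach a solution lies between
\[
2^{\Omega(n/\beta)}\qquad\hbox{and}\qquad(2\beta)^{2n/\beta}
\]
(Theorems \ref{central} and \ref{centralup}). Newton-type methods with the usual Euclidean merit functions and a bounded smoothing parameter therefore need $2^{\Omega(\sqrt n)}$ iterations (Theorem \ref{newton}). The algorithm of \cite{LDH} needs $2^{\Omega(n^{1/3})}$ iterations even when it is given the exact barrier parameter of $w^0$ (Theorem \ref{ldh}). From the same point, path-following interior-point methods are polynomial.

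We also treat general starting points, such as warm starts. If the residual is $r$ and the distance to a solution is $R$, then keeping $E\le\bar r$ can require $\Omega(\sqrt{Rr}/\bar r)$ segments (Theorem \ref{warm}). A polynomial method must thus let the residual rise almost to the geometric mean $\sqrt{Rr}$. We give a relaxation method that matches this bound up to an additive polynomial term (Theorem \ref{upper}). It needs neither a strictly feasible point nor knowledge of $R$.

Several ingredients come from earlier work. Counting segments in a neighborhood is the approach of \cite{ABGJ} to interior-point methods. Our folding constraints are related to those in \cite{BN,KM,Mur}, and the doubling of oscillations under a tent map is used in the same way in \cite{Tel}. Repeated constraints were used to position a central path in \cite{DNT}. Our method follows a regularized path, an idea found in various forms in \cite{CSO,FK,MSS}.

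The remaining sections are arranged as follows. Section 2 gives the basic construction and the bound for general starting points. Section 3 treats starting points on the central path. Section 4 turns these geometric results into iteration bounds. Section 5 presents the relaxation method and its complexity, and section 6 concludes.

As for notation, superscripts on vectors count iterations, subscripts denote components, and $\|\cdot\|$ is the Euclidean norm. The dual slack of a primal variable named $p$ is written $s[p]$. We let $\cL$ be the set of $w$ with $Ax=b$ and $A^T\lambda+s=c$, and $\cL(B)=\{w\in\cL\mid E(w)\le B\}$. Distances between triples are measured in $(x,s)$. A point is on the central path if it lies in $\cL$, has $x,s>0$, and all products $x_js_j$ are equal. A path always means a continuous polygonal path.

\section{A linear program with a winding level set}

We begin with two lemmas that serve both of our constructions. We use repeatedly that, on $\cL(B)$,
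\begin{equation}\label{basic}
x_j\ge-B,\quad s_j\ge-B,\quad\hbox{and at most one of $x_j$, $s_j$ exceeds $B$.}
\end{equation}

\begin{lem}\label{proj}
Suppose that $A$ contains an identity submatrix of full order. Then there is an affine map $\Pi$ onto $\cL$ which fixes every point of $\cL$ and satisfies $E(\Pi w)\le2E(w)$.
\end{lem}
\begin{proof}
Subtract $Ax-b$ from the components of $x$ that belong to the identity submatrix, and replace $s$ by $c-A^T\lambda$. Each component of $x$ and $s$ moves by at most $E(w)$, and hence so does each $\min\{x_j,s_j\}$. \qed
\end{proof}

Row operations bring any $A$ to this form. They keep the bit size polynomial and change $\cL$ only by an invertible linear substitution in $\lambda$. The programs in Theorems \ref{warm} and \ref{central} are understood to be written in this form. When working inside $\cL$, we use whichever rows are convenient.

\begin{lem}\label{double}
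Let $u_1,\ldots,u_\ell$ be affine functions of $w$ and let $L_1,\ldots,L_\ell>0$. Suppose that at every point of a path, for $1\le j<\ell$,
\begin{equation}\label{horse}
|u_j|\ge L_j\ \Rightarrow\ u_{j+1}\ge L_{j+1},\qquad u_j=0\ \Rightarrow\ u_{j+1}\le-L_{j+1}.
\end{equation}
If $u_1\ge L_1$ at one end and $u_1\le-L_1$ at the other, then the path has at least $2^{\ell-1}$ segments.
\end{lem}
\begin{proof}
Call a subpath a $j$-crossing if $u_j\ge L_j$ at one of its ends and $u_j\le-L_j$ at the other. By \eqref{horse}, cutting a $j$-crossing at a zero of $u_j$ gives two $(j+1)$-crossings. So the path splits into $2^{\ell-1}$ consecutive $\ell$-crossings. Choose a zero of $u_\ell$ in each. Between any two chosen zeros there is a point with $u_\ell\ne0$, so no two of them lie on the same segment. \qed
\end{proof}

Let $\ell\ge1$ and $h_j=4(2^{\ell-j+1}-1)$, so that $h_j=2h_{j+1}+4$ and $h_{\ell+1}=0$. For $\delta>0$, consider the following program in the $n=2\ell+2$ nonnegative variables $p_0,q_0,\ldots,p_\ell,q_\ell$:
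\begin{equation}\label{P1}
\begin{aligned}
\min\quad&4h_1p_0+\textstyle\sum_{j=1}^\ell h_j(p_j+q_j)\\
\hbox{s.t.}\quad&p_0+\delta q_0=2h_1,\\
&p_1-q_1-p_0=-h_1,\\
&p_j-q_j-p_{j-1}-q_{j-1}=-h_j,\quad j=2,\ldots,\ell.
\end{aligned}
\end{equation}
With multipliers $\lambda_0,\ldots,\lambda_\ell$ and $\lambda_{\ell+1}=0$, its dual slacks are
\begin{align*}
s[p_0]&=4h_1-\lambda_0+\lambda_1,& s[q_0]&=-\delta\lambda_0,\\
s[p_j]&=h_j-\lambda_j+\lambda_{j+1},& s[q_j]&=h_j+\lambda_j+\lambda_{j+1}\quad(j\ge1).
\end{align*}
Let $w^0\in\cL$ be the basic solution with $q_j=s[p_j]=0$ for all $j\ge0$. There, for $j\ge1$, one has $p_j\ge h_j$, $\lambda_j^0=\sum_{i\ge j}h_i\le2h_j$ and $s[q_j]=2\lambda_j^0$. Also $p_0=2h_1$ and $\lambda_0^0=4h_1+\lambda_1^0\le6h_1$. Given $r\in(0,1/2]$, we take $\delta=r/\lambda_0^0$. The only pair that violates the KKT conditions at $w^0$ is then $(q_0,s[q_0])=(0,-r)$.

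\begin{lem}\label{fold}
Program \eqref{P1} has the following properties.\\
(1) There is a KKT point within distance $13h_1^2/r$ of $w^0$.\\
(2) Every path in $\cL(1)$ from $w^0$ to $\cL(r/6)$ has at least $2^{\ell-1}$ segments.
\end{lem}
\begin{proof}
(1) Modify $w^0$ by setting $p_0=p_1=0$, $q_0=2h_1/\delta$, $q_1=h_1$, $\lambda_0=0$ and $\lambda_1=-\lambda_1^0$. Then $s[q_0]=s[q_1]=0$ and $s[p_0],s[p_1]\in(0,4h_1]$, while the pairs with $j\ge2$ do not change. This is a KKT point. The variable $q_0$ moves by at most $12h_1^2/r$, and the other changes have norm at most $8h_1\le h_1^2/r$.

(2) On $\cL(1)$, \eqref{basic} gives $|\lambda_j|\le h_j+\lambda_{j+1}+1$ for $j\ge1$. By backward induction, $|\lambda_j|\le2h_j$. Thus
\[
s[p_j]+s[q_j]=2(h_j+\lambda_{j+1})\ge8,
\]
and \eqref{basic} yields $|\min\{p_j,q_j\}|\le1$. Put $u_j=p_j-q_j$. Since $p_j+q_j=|u_j|+2\min\{p_j,q_j\}$, the value $u_{j+1}$ differs from $|u_j|-h_{j+1}$ by at most $2$. This gives \eqref{horse} with $L_j=h_j-2$.

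At $w^0$ we have $u_1=h_1$. At the other end, $\delta\lambda_0\le r/6$, so $\lambda_0\le h_1$ and $s[p_0]\ge h_1>1$. Hence $p_0\le1$ and $u_1\le1-h_1$. Lemma \ref{double} applies. \qed
\end{proof}

We can now state the main result of this section.

\begin{thm}\label{warm}
Let $0<r\le\bar r$ and $\Lambda=\sqrt{Rr}/\bar r\ge60$. There are a linear program with $n\le2\log_2\Lambda$ variables and a point $w^0\in\cL$, with $\|\min\{x^0,s^0\}\|=E(w^0)=r$ and within distance $R$ of a KKT point, such that every path in $\{E\le\bar r\}$ from $w^0$ to $\{E\le r/12\}$ has at least $2^{n/2-2}\ge\Lambda/120$ segments.
\end{thm}
\begin{proof}
Scaling $b$, $c$ and $w$ by a common factor, we may assume $\bar r=1/2$. Take $\ell=\lfloor\log_2(\Lambda/30)\rfloor$ in \eqref{P1}. Then $13h_1^2\le208\cdot4^\ell\le\Lambda^2/4=Rr$, so Lemma \ref{fold} (1) gives the distance bound. The map $\Pi$ sends the given path to a path in $\cL(1)$ from $w^0$ to $\cL(r/6)$ with no more segments. Lemma \ref{fold} (2) completes the proof. \qed
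\end{proof}

A different componentwise measure of complementarity does not remove the obstruction.

\begin{cor}\label{merit}
Let $\psi\ge0$ be continuous on $\Re^2$, zero where $\min\{x_j,s_j\}=0$, and at least some $\psi_0>0$ where $|\min\{x_j,s_j\}|>1/2$. Put
\[
\Psi(w)=\|Ax-b\|^2+\|A^T\lambda+s-c\|^2+\textstyle\sum_j\psi(x_j,s_j).
\]
For every even $n\ge4$, there are a linear program of size polynomial in $n$ and a point $w^0$ such that every path in $\{\Psi\le\Psi(w^0)\}$ from $w^0$ to a KKT point has at least $2^{n/2-2}$ segments.
\end{cor}
\begin{proof}
Fix a rational $r\in(0,1/2]$ with $\psi(0,-r)<\min\{\psi_0,1/4\}$. For program \eqref{P1}, $\Psi(w^0)=\psi(0,-r)$, so the level set lies in $\{E\le1/2\}$. Apply Lemmas \ref{proj} and \ref{fold}. \qed
\end{proof}

\section{A winding level set through the central path}

The starting point of section 2 is not interior, so it does not allow a comparison with path-following methods. We now place the start on the central path. This imposes a restriction: the smaller member of a pair $(x_j,s_j)$ can afterwards grow only by a factor $O(n)$, as long as the point is feasible and the gap does not increase (see \eqref{near} below). All levels of the folding must therefore work at the same amplitude. Two further variables, $a_0$ and $q_0$, make the products equal at the start, and their effect disappears before the folding begins.

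Given integers $\ell,B\ge1$, put
\[
H=9B,\quad Q=7\ell H,\quad K_j=32^{\ell-j},\quad\hat\mu=4QK_1,\quad f_j=1-HK_j/\hat\mu\in(0,1).
\]
The nonnegative variables are $a_0,\ldots,a_\ell$, $q_0,\ldots,q_\ell$ and $v_1,\ldots,v_{6Q}$. Their number satisfies $n\le382\ell B$ and $n\le7Q$. We use the abbreviations
\[
p_j=a_j/K_j,\quad u_j=p_j-q_j\quad(1\le j\le\ell),\qquad t=q_0+\textstyle\sum_{j=1}^\ell f_jq_j.
\]
The starting point $w^0$ has $\lambda^0=0$ and
\[
a_j=v_i=\hat\mu,\quad s[a_j]=s[v_i]=1,\qquad q_j=1,\quad s[q_j]=\hat\mu.
\]
The value $t^0$ of $t$ at $w^0$ lies in $[1,\ell+1]$. The cost vector is $c=s^0$, and the constraints are
\begin{align}
t+\frac1{2\hat\mu}\sum_iv_i-\frac Q{\hat\mu}a_0&=t^0+2Q,\label{R0}\\
K_1(u_1+t)-g_1a_0&=K_1Q,\label{R1}\\
K_j\big(u_j-4(p_{j-1}+q_{j-1})\big)-g_ja_0&=-2HK_j,\quad j=2,\ldots,\ell,\label{Rj}
\end{align}
where $g_1=1-(1+Q-t^0)/(4Q)$ and $g_j=7/8+(2H-5)K_j/\hat\mu$ for $j\ge2$. All $g_j$ lie in $[3/4,1]$, and they are chosen so that $x^0$ is feasible. Hence $w^0$ is on the central path with parameter $\hat\mu$, and $\min\{x_j^0,s_j^0\}=1$ for every $j$. The columns of $v_1,a_1,\ldots,a_\ell$ show that the rows are independent.

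With multipliers $\lambda_0,\ldots,\lambda_\ell$ and $\lambda_{\ell+1}=0$, the dual slacks are, for $j\ge1$,
\begin{align}
s[a_j]&=1-\lambda_j+\lambda_{j+1}/8,& s[q_j]&=f_js[q_0]+K_j(H+\lambda_j+\lambda_{j+1}/8),\label{D1}\\
s[v_i]&=1-\lambda_0/(2\hat\mu),& s[q_0]&=\hat\mu-\lambda_0-K_1\lambda_1,\label{D2}
\end{align}
and
\begin{equation}\label{D3}
s[a_0]=1+Q\lambda_0/\hat\mu+\textstyle\sum_{j=1}^\ell g_j\lambda_j.
\end{equation}

\begin{lem}\label{gen}
Let $w\in\cL(B)$. Then\\
(1) $\lambda_j\le3B$ for $j\ge1$, and $s[v_i]\ge3/8$;\\
(2) $\|s\|_\infty\le\hat\mu(2s[v_1]+1)$;\\
(3) if $t\le Q+2H$, the mean of the $v_i$ is at least $\hat\mu/5+B$, and $E(w)\ge3/8$.
\end{lem}
\begin{proof}
(1) From $s[a_j]\ge-B$ we get $\lambda_j\le2B+\lambda_{j+1}/8$, and so $\lambda_j\le3B$. From $s[q_1]\ge-B$ we get $-K_1\lambda_1\le B+f_1s[q_0]+K_1(H+B)$. Then \eqref{D2} gives
\[
\lambda_0\le\hat\mu-(1-f_1)s[q_0]+B+K_1(H+B)\le\hat\mu+2HK_1\le\tfrac54\hat\mu,
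\]
which means $s[v_i]\ge3/8$.

(2) By \eqref{D3}, $s[a_0]\ge-B$ and the bounds just proved, for $j\ge1$,
\[
-g_j\lambda_j\le1+B+\tfrac54Q+3\ell B\le\tfrac32Q.
\]
So $\lambda_j\ge-2Q$, and $s[q_0]\le\frac32\hat\mu-\lambda_0\le2\hat\mu s[v_1]$. Now \eqref{D1} and \eqref{D3} give $s[q_j]\le2\hat\mu s[v_1]+2HK_1$ and $s[a_j]\le3Q$ for all $j\ge0$. Since $s\ge-B$, the claim follows.

(3) By \eqref{R0} and $a_0\ge-B$, the mean is at least
\[
\frac{\hat\mu}{3Q}\Big(Q-2H-\frac B4\Big)\ge0.23\,\hat\mu\ge\frac{\hat\mu}5+B.
\]
Some $v_i$ is at least this large, so $\min\{v_i,s[v_i]\}\ge3/8$. \qed
\end{proof}

The next lemma shows that the folding operates whenever $t$ is near $Q$.

\begin{lem}\label{window}
(1) If $w\in\cL(B)$ and $|t-Q|\le2H$, then
\[
|u_1-(Q-t)|\le B,\qquad\big|u_j-4|u_{j-1}|+2H\big|\le H\quad(2\le j\le\ell).
\]
(2) Every path in $\cL(B)$ from $w^0$ to a point with $t\ge Q+2H$ has at least $2^{\ell-1}$ segments.
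\end{lem}
\begin{proof}
(1) We first prove that $q_j\le4H$ for $j\ge1$. By \eqref{basic}, \eqref{R1} and \eqref{Rj}, every $u_j$ is at least $-2H-9B=-3H$. Suppose that $q_j>4H$. Then $p_j>H$. By \eqref{Rj}, $p_i\ge H$ implies $p_{i+1}\ge2H-6B\ge H$. Thus $a_i>B$ and $s[a_i]\le B$ for all $i\ge j$. Backward induction in \eqref{D1} gives $\lambda_i\ge-2B$ for these $i$. Therefore
\[
s[q_j]\ge-B+K_j(H-3B)>B,
\]
which contradicts \eqref{basic}.

It follows that $q_0\ge Q-2H-4\ell H>B$, and so $|s[q_0]|\le B$. Then $s[q_j]\ge-B$ and Lemma \ref{gen} (1) give $\lambda_j\ge-H-3B\ge-2H$ for $j\ge1$. Consequently,
\[
s[a_j]+s[q_j]/K_j\ge H-B+\lambda_{j+1}/4\ge H/2-B>2B.
\]
One of $s[a_j]$ and $s[q_j]$ exceeds $B$, so $|\min\{p_j,q_j\}|\le B$. Hence $p_j+q_j$ differs from $|u_j|$ by at most $2B$.

Finally, \eqref{D2} gives $\lambda_0\ge\hat\mu-B-3BK_1\ge\hat\mu/2$. By \eqref{D3}, $s[a_0]\ge Q/2-2\ell H>B$, so $|a_0|\le B$. Substituting these estimates into \eqref{R1} and \eqref{Rj} proves (1).

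(2) Since $t^0\le Q-2H$, some subpath runs from $t=Q-2H$ to $t=Q+2H$ and satisfies $|t-Q|\le2H$ throughout. By (1), it meets the conditions of Lemma \ref{double} with all $L_j=H$. \qed
\end{proof}

These lemmas give our main theorem.

\begin{thm}\label{central}
For all integers $\ell,\beta\ge1$, there is a linear program with $n\le764\ell\beta$ variables and bit size polynomial in $n$, together with a point $w^0$ on its central path satisfying $\min\{x_j^0,s_j^0\}=1$ for all $j$, such that the following holds. Every path in $\{E\le\beta\}$ from $w^0$ to $\{E\le1/6\}$ has at least
\[
2^{\ell-1}\ge2^{\,n/(764\beta)-1}
\]
segments.
\end{thm}
\begin{proof}
Take $B=2\beta$ in \eqref{R0}--\eqref{Rj}. The coefficients are rationals with $O(\ell+\ln\beta)$ bits. The map $\Pi$ sends the path into $\cL(B)$ and its end into $\cL(1/3)$. By Lemma \ref{gen} (3), $t>Q+2H$ at that end. Apply Lemma \ref{window} (2). \qed
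\end{proof}

Since $\ln\hat\mu=O(\ell+\ln\beta)$, a short-step interior-point method started at $w^0$ reaches $E\le\epsilon$ in $O(\sqrt n(\ell+\ln(n/\epsilon)))$ steps. The next result shows that the dependence on $n/\beta$ is essentially the right one. Its first part is the well-known near-monotonicity estimate (see \cite{VY,Wri}).

\begin{thm}\label{centralup}
Let $w^0$ be on the central path of any linear program, with parameter $\hat\mu$.\\
(1) Every $w\in\cL$ with $x,s\ge0$ and $x^Ts\le n\hat\mu$ has $E(w)\le2nE(w^0)$.\\
(2) For every $\beta\ge2$, some path in $\{E\le\beta E(w^0)\}$ joins $w^0$ to a KKT point with at most $(2\beta)^{2n/\beta}$ segments.
\end{thm}
\begin{proof}
Scale so that $E(w^0)=1$. Let $\mathcal F$ be the set of points described in (1). On $\mathcal F$, the identity $(x-x^0)^T(s-s^0)=0$ gives
\begin{equation}\label{near}
\textstyle\sum_j(x_j/x_j^0+s_j/s_j^0)\le2n.
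\end{equation}
This proves (1). Since $x^Ts$ is affine on $\cL$, it also shows that $\mathcal F$ is a polytope.

In each pair $(x_j,s_j)$, mark a member whose value at $w^0$ is at most $1$. By \eqref{near}, at most $2n/\beta$ marked members exceed $\beta$ at any point of $\mathcal F$. For an index set $S$ with $|S|\le2n/\beta$, consider the polytope in $\mathcal F$ on which the unmarked members in $S$ and the marked members outside $S$ are at most $\beta$. The union of these polytopes is $\mathcal G=\mathcal F\cap\{E\le\beta\}$, and their number is $\sum_{i\le2n/\beta}\binom ni\le(2\beta)^{2n/\beta}$. Two points in one component of $\mathcal G$ are joined by a path with at most one segment in each polytope. It remains to show that the component of $w^0$ contains a KKT point.

For $0<\mu\le\hat\mu$, let $F_\mu$ be a convex function on $(0,\infty)$ with derivative $-\mu/\xi$ for $\xi<1$ and $-\min\{1,\mu/\xi\}$ for $\xi>1$. It differs from $-\mu\ln\xi$ by a bounded function. The logarithmic-barrier subproblem has compact level sets, so $c^Tx+\sum_jF_\mu(x_j)$ attains its minimum on $Ax=b$. The KKT set of this convex problem,
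\[
\mathcal S_\mu=\{w\in\cL\mid-s_j\in\partial F_\mu(x_j)\hbox{ for all }j\},
\]
is nonempty and convex, and $w^0\in\mathcal S_{\hat\mu}$. Its points satisfy $x_js_j\le\mu$ and $0<\min\{x_j,s_j\}\le1$. Hence $\mathcal S_\mu$ lies in a single component of $\mathcal G$. The map $\mu\mapsto\mathcal S_\mu$ has a closed graph over $(0,\hat\mu]$, and $\mathcal G$ has finitely many components, all compact. So this component is locally constant in $\mu$, and therefore constant. It contains the limit points of $\mathcal S_\mu$ as $\mu\to0$, which are KKT points of the linear program. \qed
\end{proof}

\section{Lower bounds for Newton-type methods}

A line search tests only the end of a step, whereas our theorems concern whole segments. Concavity closes this gap. For $\mu\ge0$, let $\varphi_\mu(x_j,s_j)$ be one of
\[
\tfrac12\Big(x_j+s_j-\sqrt{(x_j-s_j)^2+4\mu}\Big),\qquad x_j+s_j-\sqrt{x_j^2+s_j^2+2\mu}.
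\]
These are the Chen-Harker-Kanzow-Smale (CHKS) function and the smoothed Fischer-Burmeister function. Both are concave. The first differs from $\min\{x_j,s_j\}$ by at most $\sqrt\mu$. For the second, $|\varphi_0|$ lies between $2-\sqrt2$ and $2+\sqrt2$ times $|\min\{x_j,s_j\}|$ (see \cite{Tse}). In both cases,
\begin{equation}\label{equiv}
|\min\{x_j,s_j\}|\le2|\varphi_\mu(x_j,s_j)|+3\sqrt\mu.
\end{equation}
Put $\Phi_\mu(w)=(Ax-b,\ A^T\lambda+s-c,\ \varphi_\mu(x,s))$. Let $V$ be its Jacobian at $w$, where any supergradient may be used in a nondifferentiable row.

\begin{defi}
A step from $w$ to $w+d$ has height at most $\vartheta$ if, for some $\mu\in[0,\vartheta^2]$, each of the vectors
\begin{equation}\label{three}
\Phi_\mu(w),\qquad\Phi_\mu(w)+Vd,\qquad\Phi_\mu(w+d)
\end{equation}
has maximum norm at most $\vartheta$.
\end{defi}

\begin{lem}\label{concave}
If the vectors \eqref{three} have maximum norm at most $\vartheta$, then so does $\Phi_\mu(w+\alpha d)$ for all $\alpha\in[0,1]$. In particular, $E\le5\vartheta$ along a step of height at most $\vartheta$.
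\end{lem}
\begin{proof}
By concavity, componentwise,
\[
(1-\alpha)\Phi_\mu(w)+\alpha\Phi_\mu(w+d)\le\Phi_\mu(w+\alpha d)\le(1-\alpha)\Phi_\mu(w)+\alpha(\Phi_\mu(w)+Vd).
\]
The second assertion follows from \eqref{equiv}. \qed
\end{proof}

\begin{thm}\label{newton}
There are linear programs of polynomial bit size, with arbitrarily large $n$, for which the following results hold.\\
(1) Given $C\ge1$, from a point on the central path with $\min\{x_j^0,s_j^0\}=1$ for all $j$, any sequence of steps of height at most $C\sqrt n$ needs $2^{\Omega(\sqrt n/C)}$ steps to reach $E\le1/6$.\\
(2) From a basic solution with $E(w^0)=1$, any sequence of steps of height at most $2^n$ needs $2^{n/2-2}$ steps to reach $E\le1/12$.
\end{thm}
\begin{proof}
For (1), take $\beta=\lceil19100C^2\rceil\ell$ in Theorem \ref{central}. Then $(5C\sqrt n)^2\le\beta^2$ and $n=O(C^2\ell^2)$. For (2), take $r=1$, $\bar r=5\cdot2^n$ and $\Lambda=30\cdot2^{n/2-1}$ in Theorem \ref{warm}, with $n$ even. In both cases, apply Lemma \ref{concave}. \qed
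\end{proof}

At the starting point in (1), $\|\Phi_\mu(w^0)\|=O(\sqrt{n(1+\mu)})$. The following schemes therefore take steps of height $O(\sqrt n)$.

(a) \emph{Semismooth Newton methods}, with $\mu=0$. Damped exact or inexact Newton steps, Levenberg-Marquardt steps and trust-region steps do not increase the norm of the linear model. Any acceptance rule that keeps $\|\Phi_0\|$ at or below its initial value is allowed, whether monotone or not.

(b) \emph{Non-interior continuation methods}, which alternate such steps, decreasing $\|\Phi_\mu\|$, with reductions of $\mu$. Here $\|\Phi_\mu(w)\|+\sqrt{2n\mu}$ never increases, so any constant $\mu_0$ is allowed. One may also take $\mu_0=O(\|\Phi_0(w^0)\|^2)$ if the method maintains a neighborhood $\|\Phi_\mu\|=O(\sqrt\mu)$.

(c) \emph{Smoothing Newton methods}, which treat $\sqrt\mu$ as a nonincreasing variable with a constant initial value and decrease $\mu+\|\Phi_\mu\|^2$. The change of $\sqrt\mu$ within a step affects the vectors \eqref{three} by only $O(\sqrt{\mu_0})$ in each component.

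The algorithm of \cite{LDH} needs a separate argument, since it adapts a penalty parameter $\rho$ and we wish to allow $\mu_0=\hat\mu$. We recall the features that we use. For $\rho=1$, its merit function is $\phi=\frac12\|\Phi_\mu(w)\|^2$ with the CHKS function. Its parameters include $\eta>1$, $\sigma\in(0,1)$ and a tolerance $\epsilon$. With the exact Hessian, which is zero here, an iteration with $\rho=1$ proceeds as follows.

(i) While $\mu>\max\{\eta\phi,\epsilon\}$, divide $\mu$ by $\eta$. Stop if $\mu\le\epsilon$ and $\phi\le\epsilon$.

(ii) For a certain $\Delta\mu\in[-\mu,0]$, solve the nonsingular system $\Phi_\mu+Vd+\Delta\mu\,\partial_\mu\Phi_\mu=0$.

(iii) Move to $(w+\alpha d,\mu+\alpha\Delta\mu)$, with an $\alpha\in(0,1]$ that decreases $\phi$.

(iv) Replace $\rho$ by $\max\{\rho,\sigma\|s\|_\infty/\max(\|x\|,1)\}$.

\begin{thm}\label{ldh}
Fix the parameters of Algorithm 1 of \cite{LDH}, with $\rho_0=1$ and $\epsilon\le10^{-2}$. Let $\ell$ be sufficiently large and $B=\lceil7000\eta\rceil\ell^2$. Apply the algorithm to the program \eqref{R0}--\eqref{Rj} from its central point $w^0$, with any $\mu_0\in(\epsilon,\hat\mu]$. Then, for all $k<2^{\ell-1}$, it does not stop at $w^k$ and $E(w^k)\ge3/8$. Thus it takes $2^{\Omega(n^{1/3})}$ iterations.
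\end{thm}
\begin{proof}
The iterates stay in $\cL$. By symmetry and the uniqueness of the Newton direction, all $v_i$ remain equal. Put $\nu=\sqrt{\eta n/2}$, so that $\nu^2\le3.5\eta Q$. For $\mu\le\hat\mu$, one has $0\le\varphi_\mu(x_j^0,s_j^0)\le1$. After the first execution of (i) we therefore have $\mu\le\nu^2$ and
\begin{equation}\label{inv}
\|\Phi_\mu(w)\|+\sqrt{(2\ell+3)\mu}\le4\sqrt\ell\,\nu.
\end{equation}
The parameter $\mu$ never increases. Let $k^*\le\infty$ be the first index with $t>Q+2H$. We show by induction that, for $k<k^*$, step (ii) begins with $\rho=1$ and \eqref{inv}, and that the segment $[w^k,w^{k+1}]$ lies in $\cL(B)$.

Suppose that $\rho=1$ and \eqref{inv} hold at $w^k$. Step (iii) preserves \eqref{inv}. Since $|\partial_\mu\varphi_\mu|\le1/(2\sqrt\mu)$, the vectors \eqref{three} for the step $\alpha d$ have maximum norm at most $4\sqrt\ell\,\nu+\nu$. By Lemma \ref{concave}, $E\le6\sqrt\ell\,\nu$ on the segment. This is at most $B$, because $36\ell\nu^2\le6876\eta\ell^2B\le B^2$.

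Now let $k+1<k^*$. At $w^{k+1}$, Lemma \ref{gen} (3) and \eqref{basic} give $v_i-s[v_i]\ge\hat\mu/5$. Thus $\varphi_\mu(v_i,s[v_i])$ differs from $s[v_i]$ by at most $5\nu^2/\hat\mu$. There are $6Q$ such components, so \eqref{inv} gives, for large $\ell$,
\[
s[v_i]\le4\sqrt\ell\,\nu/\sqrt{6Q}+5\nu^2/\hat\mu\le5\sqrt{\eta\ell}.
\]
By Lemma \ref{gen} (2), $\|s\|_\infty\le11\sqrt{\eta\ell}\,\hat\mu\le\sqrt{6Q}\,\hat\mu/5\le\|x\|$. So step (iv) leaves $\rho=1$.

The derivative of $\varphi_\mu$ with respect to $\sqrt\mu$ has modulus at most $1$. On the pairs $(v_i,s[v_i])$ it has modulus at most $10\nu/\hat\mu$, and the squares of these bounds sum to at most $132\eta/K_1^2\le1$ for large $\ell$. Hence $\Phi_\mu(w^{k+1})$ is Lipschitz in $\sqrt\mu\in[0,\nu]$ with constant $\sqrt{2\ell+3}$, and step (i) preserves \eqref{inv}. This completes the induction.

Lemma \ref{window} (2) now gives $k^*\ge2^{\ell-1}$. For $k<k^*$, Lemma \ref{gen} (3) gives $E(w^k)\ge3/8$, whereas stopping would imply $E(w^k)\le(1+\sqrt2)\sqrt\epsilon<3/8$. Finally, $n=O(\ell^3)$. \qed
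\end{proof}

\section{A relaxation method with a rising barrier parameter}

In this section, we show that the bound of Theorem \ref{warm} is attained by a method that solves one linear system per iteration. The method applies to every monotone linear complementarity problem
\[
(x,s)\in\mathcal M,\qquad\min\{x,s\}=0,
\]
where $\mathcal M\subset\Re^{2n}$ is an affine set of dimension $n$ on which $(x-x')^T(s-s')\ge0$. Linear and convex quadratic programs are special cases. We assume only that a solution exists. Let $(x^0,s^0)\in\mathcal M$ be within distance $R$ of a solution, and let $r=\|\min\{x^0,s^0\}\|>0$. Then $r\le R$.

Put $\xi=(x+s)/2$ and $\zeta=(x-s)/2$. Monotonicity says that $\|\zeta-\zeta'\|\le\|\xi-\xi'\|$. So $\xi$ is a coordinate on $\mathcal M$, and $\zeta$ is an affine function of $\xi$ whose linear part $N$ has $\|N\|\le1$. With $m_j=\sqrt{\zeta_j^2+\mu}$, the CHKS function is $\xi-m$. For $\mu,\kappa>0$, define
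\[
G(\xi)=\xi-m+\kappa(\xi-\xi^0),\qquad D=\|\xi-\xi^0\|,\qquad\omega=\sqrt{\mu/\kappa}.
\]
In the variables $(x,s)$, the Newton system for $G=0$ has the same form as that of a primal-dual interior-point method. Algorithm \ref{alg} raises $\mu$ when the distance $D$ already travelled is large compared with $\omega$.

\begin{algorithm}
\caption{A relaxation method with a rising barrier parameter}\label{alg}
Given $(x^0,s^0)\in\mathcal M$, $\bar r\in[12r,\infty]$ and $\epsilon\in(0,r)$, set
$\xi=\xi^0$, $\mu=r^2/n$, $\kappa=576n$, $\bar\mu=(\bar r/12)^2$ and $h=1/(64\sqrt n)$.

While $\|\min\{x,s\}\|>\epsilon$:

\quad Step 1. Update the parameters by the first rule that applies.

\qquad(a) If $D\le2\sqrt n\,\omega$, multiply both $\mu$ and $\kappa$ by $1-h$.

\qquad(b) If $(1+h)\mu\le\bar\mu$, multiply $\mu$ by $1+h$.

\qquad(c) Otherwise, multiply $\kappa$ by $1-\omega/(32D)$.

\quad Step 2. Take one full Newton step for $G(\xi)=0$.

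End (while)
\end{algorithm}

For the analysis, put $W_j=\kappa+\mu/(2m_j^2)$ and
\[
\|g\|_*^2=\sum_j\frac{g_j^2}{\mu W_j},\qquad\chi=\|G(\xi)\|_*.
\]
Since $m_j^2\ge\mu$, we have
\begin{equation}\label{Gbound}
\|G(\xi)\|\le\chi\sqrt{\mu(\kappa+1/2)}.
\end{equation}

\begin{lem}\label{step}
(1) If $\chi\le1/6$, a Newton step gives $\chi^+\le3\chi^2$, and $G$ has a zero within distance $2\chi\omega$ of $\xi$.\\
(2) If $\chi\le1/12$, then
\[
D\le\min\{R,r/\kappa\}+\sqrt n\,\omega,\qquad\kappa D\le r+\sqrt{n\mu\min\{\kappa,1\}}+\sqrt{\mu\kappa}/6.
\]
(3) If $\chi\le1/12$ before Step 1, then $\chi\le1/6$ after it.
\end{lem}
\begin{proof}
(1) The Jacobian is $J=(1+\kappa)I-\hbox{diag}(\theta)N$, where $\theta_j=\zeta_j/m_j$ and $1-\theta_j^2=\mu/m_j^2$. For any $d$ and $y=Nd$, the inequality $\|y\|\le\|d\|$ gives
\begin{align*}
d^TJd&\ge\kappa\|d\|^2+\tfrac12\sum_j(d_j^2+y_j^2-2\theta_jd_jy_j)\\
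&\ge\kappa\|d\|^2+\sum_j\frac{\mu}{2m_j^2}\max\{d_j^2,y_j^2\}.
\end{align*}
In particular, $J$ is nonsingular and $d^TJd\ge\sum_jW_jd_j^2$. For the Newton step, the Cauchy-Schwarz inequality gives $d^TJd=-d^TG\le\chi\sqrt{\mu\,d^TJd}$, so $d^TJd\le\mu\chi^2$. Thus
\[
\|d\|\le\chi\omega,\qquad\textstyle\sum_j(y_j/m_j)^2\le2\chi^2.
\]
At the new point, $G_j^+=m_j+\theta_jy_j-m_j^+$. Moreover,
\[
(m_j^+)^2-(m_j+\theta_jy_j)^2=\mu(y_j/m_j)^2,\qquad m_j+\theta_jy_j\ge0.
\]
Hence $m_j^+|G_j^+|\le\mu(y_j/m_j)^2$, and $(\chi^+)^2\le2\sum_j(y_j/m_j)^4\le8\chi^4$. Repeated Newton steps at least halve $\chi$ each time. They have total length at most $2\chi\omega$, and by \eqref{Gbound} they converge to a zero $\hat\xi$ of $G$.

(2) Let $\hat D=\|\hat\xi-\xi^0\|$, so that $D\le\hat D+\omega/6$. For any $(\bar x,\bar s)\in\mathcal M$, we have $(\hat m_j-|\bar\zeta_j|)^2\le(\hat\zeta_j-\bar\zeta_j)^2+\mu$. Also
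\[
\hat m-|\bar\zeta|=\hat\xi-\bar\xi+g,\qquad\hbox{where}\quad g=\kappa(\hat\xi-\xi^0)+\min\{\bar x,\bar s\}.
\]
Summing over $j$ and using monotonicity, we obtain
\[
2g^T(\hat\xi-\bar\xi)+\|g\|^2\le n\mu.
\]
Taking the solution for $(\bar x,\bar s)$ gives $2\hat D(\hat D-R)\le n\omega^2$, so $\hat D\le R+\sqrt{n/2}\,\omega$. Taking $(x^0,s^0)$ gives $(\kappa\hat D-r)^2(2/\kappa+1)\le n\mu$ whenever $\kappa\hat D>r$. Therefore $\kappa\hat D\le r+\sqrt{n\mu\min\{\kappa/2,1\}}$. Both claims follow, since $1/\sqrt2+1/6<1$.

(3) Let $h_\mu,h_\kappa\le h$ be the moduli of the relative changes of $\mu$ and $\kappa$. Each $\mu W_j$ is multiplied by at least $(1-h)^2$, and each $m_j$ changes by at most $h_\mu\mu/m_j$. Since $\|\kappa(\xi-\xi^0)\|_*\le D/\omega$ and $\|(\mu/m_j)_j\|_*\le\sqrt{2n}$, the new value of $\chi$ is at most
\[
\big(1/12+h_\kappa D/\omega+h_\mu\sqrt{2n}\big)/(1-h).
\]
Under each rule, $h_\kappa D/\omega+h_\mu\sqrt{2n}\le(2+\sqrt2)/64$. This proves (3). \qed
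\end{proof}

We are now in a position to bound the number of iterations.

\begin{thm}\label{upper}
Algorithm \ref{alg} terminates after
\[
O\Big(\sqrt n\,\ln\frac{2nR}{\epsilon}+\frac{\sqrt{Rr}}{\bar r}\Big)
\]
Newton steps. Every point on the path through its iterates lies in $\mathcal M$ and satisfies $\|\min\{x,s\}\|_\infty\le\bar r$.
\end{thm}
\begin{proof}
Initially $\|G\|\le r+\sqrt{n\mu}=2r$, so $\chi\le2r/\sqrt{\mu\kappa}=1/12$. By Lemma \ref{step}, $\chi\le1/12$ at the start of every iteration. Whenever rule (b) or (c) is applied, Lemma \ref{step} (2) gives
\begin{equation}\label{far}
\sqrt n\,\omega<\min\{R,r/\kappa\},\qquad D<2\min\{R,r/\kappa\}.
\end{equation}
Rule (a) leaves $\omega$ unchanged, and only rule (b) can increase $\mu$ or $\mu\kappa$. From \eqref{far} and the initial values we conclude that, at all times,
\begin{equation}\label{always}
n\omega^2\le2R^2,\quad\mu\kappa\le576r^2,\quad n\mu\min\{\kappa,1\}\le2r^2,\quad\mu\le\bar\mu.
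\end{equation}

We first bound the residual. By Lemma \ref{step} (2) and \eqref{always}, $\kappa D\le6.5r$ at every iterate. As $\kappa$ never increases, the same bound holds along each Newton step. At both ends of the step, \eqref{Gbound} gives $\|G\|_\infty\le4.01\sqrt{\bar\mu}$, because $r\le\sqrt{\bar\mu}$. The components of $G$ are concave and its linear model vanishes at the end of the step. So the argument of Lemma \ref{concave} extends this bound to the whole segment. There,
\[
\|\min\{x,s\}\|_\infty\le\|G\|_\infty+\kappa D+\sqrt\mu\le12\sqrt{\bar\mu}=\bar r.
\]

We next count the uses of each rule. At an iterate with $\kappa\le1$, Lemma \ref{step} (2), \eqref{Gbound} and \eqref{always} give
\[
\|\min\{x,s\}\|\le\|G\|+\kappa D+\sqrt{n\mu}\le4\sqrt\kappa\,R.
\]
The algorithm thus stops once $\kappa\le(\epsilon/4R)^2$. So rule (a) is used $O(\sqrt n\ln(2nR/\epsilon))$ times.

The quantity $\omega^2$ never decreases and stays between $r^2/(576n^2)$ and $2R^2/n$. Rule (b) multiplies it by $1+h$, and so is used $O(\sqrt n\ln(2nR/r))$ times.

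Under rule (c), $\mu\ge\bar\mu/2$. By \eqref{far}, the relative decrease of $\kappa$ is
\[
\frac{\omega}{32D}\ge\frac{\sqrt{\bar\mu}}{91\min\{\sqrt\kappa\,R,\ r/\sqrt\kappa\}}.
\]
While $\kappa\ge r/R$, each use increases $\kappa^{-1/2}$ by at least $\sqrt{\bar\mu}/(182r)$. While $\kappa<r/R$, each use decreases $\kappa^{1/2}$ by at least $\sqrt{\bar\mu}/(182R)$. Hence rule (c) is used at most $1+364\sqrt{Rr/\bar\mu}$ times. Adding the three counts proves the theorem. \qed
\end{proof}

With $\bar r=\infty$, the number of steps is polynomial from every starting point in $\mathcal M$. With $\bar r=12r$, the second term is of order $\sqrt{R/r}$. By Theorem \ref{warm}, the term $\sqrt{Rr}/\bar r$ cannot be improved by more than a constant factor, even in logarithmic dimension.

\section{Conclusion}

We have shown that keeping the KKT residual small can force a Newton-type method to take exponentially many steps on a linear program, even from a feasible point on the central path. From such a point, the residual must be allowed to grow by a factor of order $n$, up to a logarithm. From a general point, it must be allowed to approach $\sqrt{Rr}$, and a relaxation method whose barrier parameter can rise attains the resulting trade-off.

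These are worst-case results on badly scaled programs, and they are consistent with global convergence and with fast local convergence. They do not cover methods that rescale the variables during the iteration, use a convex merit function, or keep the smoothing parameter comparable to the duality gap. In particular, they do not conflict with the polynomial bound of \cite{DDLZ}. It remains open whether a lower bound holds for bounded smoothing parameters and arbitrary step-sizes when the residual is not controlled at all.

\end{document}
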